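# Null controllability of coupled parabolic systems under an unknown switching law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coupled parabolic equations are driven by a control that passes from one equation to the other according to an arbitrary measurable law, unknown to the controller. On $(0,1)$, take diffusions $x^{\alpha_1},x^{\alpha_2}$ with $\alpha_i\in[0,2)$, and zero order coefficients that are analytic functions of time alone. We prove that the system is null controllable in this sense if and only if both couplings are nontrivial and $\alpha_1\ne\alpha_2$. One linear sampled feedback then serves all switching laws. Such a feedback also exists on bounded analytic domains of any dimension, for an open dense set of uniformly parabolic systems with time-independent analytic coefficients. The main tool is an interpolation inequality that recovers the whole adjoint state from one component at one time.

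## 1. Introduction

A system of two parabolic equations can often be driven to rest by a force in one of them; see [9] for non-degenerate and [3] for degenerate systems. The force may be confined to a prescribed measurable set when the system is uniformly parabolic with analytic time-independent coefficients [6]. For constant matrices, Chen and Le Balc'h [5] characterized this property by a Kalman condition, extending [7].

With several actuators, there are three different switching problems. The controller may choose the switching law [17, 4]. The law may be imposed and known in advance. Finally, it may be imposed and unknown, so that the control can depend only on the past. Lü and Zuazua [13] solved the third problem for the scalar heat equation. Related finite-dimensional questions with Markov switching are studied in [10].

Liu, Wu and Yang [12] proposed a heat equation coupled with a degenerate equation, with a control that alternates between the two. They left open the case of a general measurable switching law [12, Remark 1.6] and that of measurable control regions [12, Remark 1.7]. We treat both for couplings analytic in time, without assuming that the law is known. The difference between the two diffusions, which is the obstacle in [12], turns out to be exactly what makes this possible.

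Let $T>0$, let $\Omega$ be a bounded domain, and let $G_1,G_2\subset\Omega$ be measurable sets of positive measure. For a measurable set $E\subset(0,T)$, put $F=(0,T)\setminus E$ and consider
$$
\begin{cases}
y_t=A_1y+ay+bz+\chi_E\chi_{G_1}u_1,\\
z_t=A_2z+cy+dz+\chi_F\chi_{G_2}u_2,\\
(y,z)(0)=Y_0=(y_0,z_0),
\end{cases}\qquad A_iv=\operatorname{div}(\gamma_i\nabla v).\tag{1.1}
$$
The state $Y=(y,z)$ and the control $u=(u_1,u_2)$ take values in $\mathcal H=L^2(\Omega)^2$, with norm $\|\cdot\|$. If $G_1\cap G_2=\emptyset$, as in [12], then $u$ amounts to the single function $\chi_{G_1}u_1+\chi_{G_2}u_2$. We study two cases.

**Case I.** Here $\Omega=(0,1)$ and $\gamma_i=x^{\alpha_i}$ with $\alpha_i\in[0,2)$. The boundary conditions are $v(1)=0$, together with $v(0)=0$ if $\alpha_i<1$, and $(x^{\alpha_i}v_x)(0)=0$ if $\alpha_i\ge1$. The coefficients $a,b,c,d$ depend only on $t$ and are real-analytic on $[0,T]$. The operators of [12] correspond to $\alpha_1=0<\alpha_2$.

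**Case II.** Here $\Omega\subset\mathbb R^n$ has real-analytic boundary, with outer normal $\nu$, and the boundary conditions are Dirichlet. The functions $\gamma_1,\gamma_2>0$ and $a,b,c,d$ depend only on $x$ and are real-analytic on $\overline\Omega$.

A *strategy* assigns to each measurable $E$ a control $u^E\in L^2(0,T;\mathcal H)$, in such a way that $u^E=u^{E'}$ a.e. on $(0,t)$ whenever $\chi_E=\chi_{E'}$ a.e. on $(0,t)$. In the spirit of [13], we call (1.1) *robustly null controllable* if, for each $Y_0$, some strategy gives $Y(T)=0$ for all $E$.

Our positive results give a stronger property on a compact interval $J\subset[0,T]$ of positive length.

**Property (P).** For each $\varepsilon>0$ there is $C>0$ such that the following holds. Given $[T_0,T_0+S]\subset J$ with $S>0$, there are times $T_k\uparrow T_\infty\le T_0+S$ and operators $K(t)\in\mathcal L(\mathcal H)$, independent of $E$ and $Y_0$, for which the feedback
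$$
u(t)=K(t)Y(T_k)\ \text{ on }[T_k,T_{k+1}),\qquad u=0\ \text{ outside }[T_0,T_\infty),\tag{1.2}
$$
gives, for all $E$ and $Y_0$,
$$
Y=0\ \text{ on }[T_0+S,T],\qquad \|u\|_{L^\infty(0,T;\mathcal H)}\le e^{C/S^{1+\varepsilon}}\|Y_0\|.\tag{1.3}
$$

This feedback defines a strategy. It does not even use the knowledge of which actuator is currently active.

**Theorem 1.1.** *In Case I, system (1.1) is robustly null controllable if and only if*
$$\alpha_1\ne\alpha_2,\qquad b\not\equiv0,\qquad c\not\equiv0.$$
*Under these conditions, (P) holds on every compact interval $J\subset[0,T]$ on which $bc$ has no zero.*

In Case II, at boundary points where $c\ne0$, define
$$
\rho=\frac{\gamma_1}{\gamma_2},\quad \beta_i=\frac{\partial_\nu\gamma_i}{\gamma_i},\quad \beta_c=\frac{\partial_\nu c}{c},\quad
\Theta_m=\sum_{l=1}^m\rho^l\big(l^2(\beta_1-\beta_2)+2l\beta_c\big).\tag{1.4}
$$
We consider two conditions at such a point $x_0$.

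- $(H_1)$ $\rho(x_0)<1$ and $\inf_{m\ge1}|\Theta_m(x_0)|>0$.
- $(H_2)$ On $\partial\Omega$ near $x_0$, we have $\rho\equiv1$, one of $\beta_1-\beta_2$ and $\beta_c$ vanishes identically, and the other has no zero.

**Theorem 1.2.** *In Case II, suppose that $b\not\equiv0$ and that $(H_1)$ or $(H_2)$ holds at some $x_0\in\partial\Omega$ with $c(x_0)\neq0$, possibly after exchanging the two equations. Then (P) holds on $[0,T]$. In particular, (P) holds:*

1. *if $b,c$ are nonzero constants and $\partial_\nu(\gamma_1/\gamma_2)\not\equiv0$ on $\partial\Omega$;*
2. *if $\gamma_1\le\gamma_2$ are constants, $b\not\equiv0$, and $c\,\partial_\nu c\not\equiv0$ on $\partial\Omega$;*
3. *for a set of coefficients $(\gamma_1,\gamma_2,a,b,c,d)$ that is open and dense, in the $C^1(\overline\Omega)$ topology, among those of Case II.*

The opposite conclusion holds when the two diffusions share a mode.

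**Theorem 1.3.** *Let $A_1,A_2$ be as in Case I or II, and suppose that $A_ie=-\lambda_ie$ for $i=1,2$, with $\|e\|_{L^2}=1$. Let $a,b,c,d$ be measurable functions of $t$ alone, bounded in modulus by $M_0$. For every $Y_0$ and every strategy there is a finite union of intervals $E$ such that*
$$
\|Y(t)\|\ge e^{-\omega t}\max\{|\langle y_0,e\rangle|,|\langle z_0,e\rangle|\}\quad\text{on }[0,T],
$$
*where $\omega=\max\{\lambda_1,\lambda_2\}+3M_0$. This holds even if $G_1=G_2=\Omega$.*

Theorems 1.1 and 1.2 rest on an estimate for the adjoint system
$$
-w_t=A_1w+aw+cp,\qquad -p_t=A_2p+bw+dp.\tag{1.5}
$$

**Theorem 1.4.** *Assume either Case I with $\alpha_1\ne\alpha_2$ and $bc\neq0$ throughout $J$, or the hypotheses of Theorem 1.2 without exchange and $J=[0,T]$. For each $\varepsilon>0$ there are $C>0$ and $\theta\in(0,1)$ such that, for $t_0<t_1$ in $J$, every solution of (1.5) on $[t_0,t_1]$ satisfies*
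$$
\|(w,p)(t_0)\|\le e^{C/(t_1-t_0)^{1+\varepsilon}}\,\|w(t_0)\|_{L^2(G_1)}^{\theta}\,\|(w,p)(t_1)\|^{1-\theta}.\tag{1.6}
$$

**Remark 1.5.** In Case I, the positive result needs analyticity only on one subinterval where $bc\not\equiv0$. Elsewhere the coefficients may be merely bounded. The paper [12] allows coefficients that are merely bounded everywhere, and that case is not settled here.

We use no result of [12]. Its proofs expand the two components in the eigenbases of two different operators and treat each pair of coefficients as a closed system. This step is not valid when the bases differ.

**Remark 1.6.** Two heat equations with constant coefficients and $bc\ne0$ are null controllable for each known $E$, by [6, Theorem 8]. The obstruction in Theorem 1.3 is therefore a lack of information. To move a slow mode of $z$, the first actuator must excite the same slow mode of $y$, and the switch may come at that moment. Inequality (1.6) fails as well, since $(w,p)(t_0)=(0,e)$ is possible. See [7, Proposition 3.3] for another failure of one-time estimates.

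**Remark 1.7.** Feedback cannot be dispensed with. Suppose that one control $u$ works for all $E$. Varying $E$ in (2.1) below and using backward uniqueness gives $(\chi_{G_1}u_1,0)=(0,\chi_{G_2}u_2)$ a.e. Both sides then vanish, and so $Y_0=0$.

Section 2 collects the analytic tools. Section 3 proves Theorem 1.4 by exploiting all the compatibility conditions at the boundary. Section 4 constructs the feedback and proves the negative result.

## 2. Notations and auxiliary conclusions

In both cases $A_i$ is self-adjoint with compact resolvent, and $-\langle A_iv,v\rangle=\int_\Omega\gamma_i|\nabla v|^2$; see [2] for Case I. Let $U(t,s)$ be the uncontrolled evolution operator, and put $B_1v=(\chi_{G_1}v,0)$ and $B_2v=(0,\chi_{G_2}v)$. Then $Y\in C([0,T];\mathcal H)$ and
$$
Y(t_1)=U(t_1,t_0)Y(t_0)+\int_{t_0}^{t_1}U(t_1,s)\big(\chi_EB_1u_1+\chi_FB_2u_2\big)(s)\,ds.\tag{2.1}
$$
We write $\mathbb D(t,r)$ for the complex disc of centre $t$ and radius $r$. Constants $C$ depend only on the system, $J$ and $\varepsilon$.

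**Lemma 2.1.** *Let $\mathcal O\subset\mathbb C^k$ be open and connected, let $G\subset\mathcal O\cap\mathbb R^k$ have positive measure, and let $\mathcal K\subset\mathcal O$ be compact. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $f$ on $\mathcal O$ satisfies*
$$\sup_{\mathcal K}|f|\le C\|f\|_{L^2(G)}^\theta\,\big(\sup_{\mathcal O}|f|\big)^{1-\theta}.$$

When $\mathcal K$ is a small real ball around a density point of $G$, this is the theorem of Vessella [16]; see also [1] and [6, Lemma 1]. The two-constants theorem, applied in each variable, extends it to a polydisc. A chain of three-circle inequalities then reaches any $\mathcal K$.

The next lemma is a form of penalized duality. Its use for building feedbacks from one-time inequalities comes from [15].

**Lemma 2.2.** *Let $U\in\mathcal L(\mathcal H)$, and let $V$ be a bounded operator from a Hilbert space into $\mathcal H$. Suppose that $\|U^*\psi\|\le C_0\|V^*\psi\|^\theta\|\psi\|^{1-\theta}$ for all $\psi$. For $\eta\in(0,1)$ put $\Lambda=(C_0/\eta)^{1/\theta}$ and $Q=-\Lambda^2(\eta^2+\Lambda^2VV^*)^{-1}U$. Then*
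$$\|U+VV^*Q\|\le2\eta,\qquad \|Q\|\le2\Lambda^2/\eta.$$

*Proof.* Young's inequality gives $\|U^*\psi\|\le\eta\|\psi\|+\Lambda\|V^*\psi\|$. Hence $UU^*\le2R$, where $R=\eta^2+\Lambda^2VV^*$. Therefore
$$\|R^{-1}U\|\le\|R^{-1/2}\|\,\|R^{-1/2}U\|\le\sqrt2/\eta.$$
Both bounds follow, because $U+VV^*Q=\eta^2R^{-1}U$. ∎

Through the end of Section 4.1 we assume the hypotheses of Theorem 1.4, and in Case I we set $x_0=1$. Fix $t_*\in(0,1/2]$. In Case I, take it so small that $a,b,c,d,1/b,1/c$ are bounded and holomorphic within complex distance $4t_*$ of $J$.

For $t_1\in J$ and $\|\psi\|=1$, we reverse time and write $\varphi(\tau)=(w,p)(\tau)=U(t_1,t_1-\tau)^*\psi$. Thus
$$
w_\tau=A_1w+aw+cp,\qquad p_\tau=A_2p+bw+dp,\qquad \varphi(0)=\psi,\tag{2.2}
$$
with the coefficients evaluated at $t_1-\tau$.

**Lemma 2.3.** *There are $\kappa\in(0,1/4]$, $\vartheta\in(0,1]$ and a connected open set $\mathcal O\subset\mathbb C^n$, containing $x_0$ and subsets of $G_1$ and $G_2$ of positive measure, such that the following holds for $0<t\le t_*$.*

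*(i) The coefficients and $\varphi$ extend holomorphically to $\mathcal O\times\mathbb D(t,\kappa t)$, and $|\varphi|\le e^{C/t}$ there.*

*(ii) Fix a neighbourhood $\Gamma$ of $x_0$ in $\partial\Omega$, with $\Gamma=\{1\}$ in Case I. For $0<r\le\kappa t/2$,*
$$\|\varphi(t)\|\le e^{C/r}\Big(\sup_{\Gamma\times\mathbb D(t,r)}|\partial_\nu\varphi|\Big)^{\vartheta}.$$

*Proof.* In Case II, (i) follows from [6, Lemma 3], which gives
$$|\partial_x^\sigma\partial_\tau^k\varphi(x,t)|\le e^{C/t}C^{|\sigma|+k}\,|\sigma|!\,k!\,t^{-k}\qquad(x\in\overline\Omega,\ 0<t\le1).$$
Part (ii), with $\vartheta=1$, follows from the classical inequality
$$\|\varphi(t)\|\le e^{C/r}\|\partial_\nu\varphi\|_{L^2(\Gamma\times(t-r,t))},$$
in which both components are observed. It is obtained by adding the boundary Carleman estimates of [8] for $\partial_\tau-A_1$ and $\partial_\tau-A_2$, which hold with the same weight, and absorbing the bounded coupling.

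We treat Case I in three steps. The series in Step 2 is that of the flatness method [14].

*Step 1.* Write (2.2) as $\varphi_\tau=\mathcal A\varphi+M(\tau)\varphi$, with $\mathcal A=\operatorname{diag}(A_1,A_2)$. We have $\|e^{\tau\mathcal A}\|\le1$ for $\operatorname{Re}\tau\ge0$. Picard iteration in
$$\varphi(\tau)=e^{\tau\mathcal A}\psi+\tau\int_0^1e^{(1-s)\tau\mathcal A}M(s\tau)\varphi(s\tau)\,ds$$
shows that $\varphi$ is a bounded holomorphic $\mathcal H$-valued function on $\{\operatorname{Re}\tau>0,\ |\tau|<4t_*\}$. Cauchy's estimate and the equation give $\|\mathcal A\varphi\|\le C/t$ on $\mathbb D(t,t/2)$. On that disc, $h(\tau)=\varphi_x(1,\tau)$ is therefore holomorphic, with $|h|\le C/t$.

Fix $q$ with $\max\{1,\alpha_1,\alpha_2\}<q<2$. Integrating from $x=1$ and applying the Cauchy–Schwarz inequality, we also get
$$|\varphi(x,\tau)|\le Cx^{(1-q)/2}/t,\qquad \tau\in\mathbb D(t,t/2).\tag{2.3}$$

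*Step 2.* Put
$$g_i(x)=\int_1^xs^{-\alpha_i}ds,\qquad I_if(x)=\int_1^xs^{-\alpha_i}\int_1^sf(s')\,ds'\,ds.$$
Let $g=\operatorname{diag}(g_i)$, $I=\operatorname{diag}(I_i)$ and $D=\partial_\tau-M(\tau)$. Integrating the equation twice gives $\varphi=gh+ID\varphi$. We claim that
$$\varphi=\sum_{k\ge0}(ID)^k(gh).\tag{2.4}$$
Each component of the $k$-th term is a sum of $2^k$ products
$$\big(I_{i_0}\cdots I_{i_{k-1}}g_{i_k}\big)(x)\ \big(D_{i_0i_1}\cdots D_{i_{k-1}i_k}h_{i_k}\big)(\tau).$$
If $\mathbb D(\tau,r)\subset\mathbb D(t,t/2)$, Cauchy's estimate on $k$ nested discs bounds the second factor by $(Ck/r)^k\sup_{\mathbb D(\tau,r)}|h|$.

Choose $x_1>0$ so that $[x_1,1]$ meets both $G_i$ in positive measure. Let $\mathcal O\supset[x_1,1]$ be an open rectangle with closure in $\{\operatorname{Re}x>0\}$. Integration along segments bounds the first factor by $C^{k+1}/(2k)!$ on $\mathcal O$. The same estimates and (2.3) show that the remainder $(ID)^k\varphi$ tends to zero at each $x\in(0,1]$. This proves (2.4). Since
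$$\sum_{k\ge0}\frac{(Ck/r)^k}{(2k)!}\le e^{C'/r},$$
the choice $r=t/4$ proves (i) with $\kappa=1/4$.

*Step 3.* The function $\xi(x)=\int_x^1s^{-q/2}ds$ is bounded on $(0,1)$. For real $x$ we have $|g_i|\le x^{-q/2}\xi$ and
$$|I_if(x)|\le x^{-q/2}\int_x^1(\xi(x)-\xi(s))\,|f(s)|\,ds.$$
By induction, the first factor above is at most $x^{-q/2}\xi^{2k+1}/(2k+1)!$. Hence
$$|\varphi(x,t)|\le x^{-q/2}e^{C/r}\sup_{\mathbb D(t,r)}|h|.$$
Take the geometric mean of this bound and (2.3), with weights $\vartheta=(2-q)/2$ and $1-\vartheta$. The resulting power $x^{(1-q-\vartheta)/2}$ is square integrable, which proves (ii). ∎

## 3. Observability estimates from one component

### 3.1. An estimate at the boundary

Near $x_0$ we use analytic normal coordinates $(x',x_n)$, where $x_n$ is the signed distance to $\partial\Omega$ and $\partial_n=\partial_\nu$ on the boundary. In these coordinates
$$A_i=\gamma_i\partial_n^2+(\partial_n\gamma_i+\mu\gamma_i)\partial_n+R_i.$$
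Here $R_i$ has order at most two and contains only derivatives in $x'$. The function $\mu$ is the logarithmic normal derivative of the volume density, so it does not depend on $i$. When $n=1$ there is no variable $x'$, and $\mu=R_i=0$.

Let $\Pi_r$ be the complex polydisc of radius $r$ in $x'$, a single point if $n=1$. Choose $r_0$ so that the closed polydisc of radius $2r_0$ in $(x',x_n)$ is mapped holomorphically into $\mathcal O$. After decreasing $r_0$, there is $l_0>0$ such that
$$|\rho|\le1,\qquad |\gamma_2|,\ |c|\ge l_0,\qquad |\Theta_m|\ge l_0\ \ (m\ge1)\qquad\text{on }\Pi_{r_0}\times\{0\}.\tag{3.1}$$
In Case I this holds because (1.4) gives $\rho=1$ and $\Theta_m=(\alpha_1-\alpha_2)\sum_{l\le m}l^2$. Under $(H_2)$ it follows by analytic continuation. Under $(H_1)$, the $\Theta_m$ are uniformly bounded holomorphic functions near $x_0$, hence equicontinuous, and (3.1) follows again.

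The next proposition says that the normal derivatives of $w$ at one time control the time derivatives of both fluxes.

**Proposition 3.1.** *For every integer $N\ge2$ and $0<t\le t_*$,*
$$
\max_{k<N}\ \sup_{\Pi_{r_0/2}}|\partial_\tau^k\partial_n\varphi(\cdot,0,t)|\le N^{CN}\delta,
\qquad \delta:=\max_{j\le2N+2}\ \sup_{\Pi_{r_0}}|\partial_n^jw(\cdot,0,t)|.
$$

*Proof. Step 1. Equations for the derivatives.* Define holomorphic functions of $x'$ by
$$(W_{k,j},P_{k,j})=\gamma_2(x',0)^{-k}\,\partial_\tau^k\partial_n^j(w,p)(x',0,t).$$
The boundary conditions and the definition of $\delta$ give
$$W_{k,0}=P_{k,0}=0,\qquad |W_{0,j}|\le\delta\quad(j\le2N+2).\tag{3.2}$$
Apply $\gamma_2(x',0)^{-k-1}\partial_\tau^k\partial_n^j$ to (2.2), and put $\tilde c=c/\gamma_2$. With all coefficients evaluated at $(x',0,t)$, Leibniz's rule gives
$$P_{k+1,j}=P_{k,j+2}+\big((j+1)\beta_2+\mu\big)P_{k,j+1}+\mathcal R,\tag{3.3}$$
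$$W_{k+1,j}=\rho W_{k,j+2}+\rho\big((j+1)\beta_1+\mu\big)W_{k,j+1}+\tilde c\,\big(P_{k,j}+j\beta_cP_{k,j-1}\big)+\mathcal R'.\tag{3.4}$$
The remainders are sums of tangential operators of order at most two, applied to $P_{k',j'}$ and $W_{k',j'}$ with $k'\le k$ and $j'\le j$. The terms $P_{k,j}$ and $P_{k,j-1}$ do not occur in $\mathcal R'$. By analyticity, for $k,j\le2N+2$ the coefficients of these operators are bounded by $(CN)^{4+(k-k')+(j-j')}$.

*Step 2. The induction.* Give $P_{k,j}$ the level $k+\lceil j/2\rceil$, and give $W_{k,j}$ the level $k+\lceil j/2\rceil-1$. Put $r_m=r_0(1-\frac m{2N})$. We claim that, for a suitable $\Lambda=N^{C}$,
$$\text{every term of level }m\le N\text{ is bounded by }\Lambda^m\delta\text{ on }\Pi_{r_m}.\tag{3.5}$$
The only term of negative level is $W_{0,0}=0$, and the case $m=0$ is contained in (3.2). Let $1\le m\le N$, and assume (3.5) for all lower levels.

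Suppose that the left side of (3.3) or (3.4) has level $m$. Each term of the remainder then has level $m-1-\sigma$ for some $\sigma\ge0$, and its indices satisfy $(k-k')+(j-j')\le2\sigma+3$. There are at most $CN$ terms of each level. By Cauchy's estimate, two tangential derivatives cost at most $CN^2$ on passing from $\Pi_{r_{m-1}}$ to $\Pi_{r_m}$. So, if $\Lambda\ge2(CN)^2$, the remainder is bounded on $\Pi_{r_m}$ by
$$\sum_{\sigma\ge0}(CN)^{2\sigma+10}\Lambda^{m-1-\sigma}\delta\le C'N^{10}\Lambda^{m-1}\delta.$$

Write $f\simeq g$ if $|f-g|\le CN^{C}\Lambda^{m-1}\delta$ on $\Pi_{r_m}$, with $C$ independent of $N$, $m$, $\Lambda$ and the indices. This relation is preserved by summing $N+1$ terms and by multiplying by a function of size $O(N^2)$. We use these operations a fixed number of times.

The remainders are $\simeq0$, and so are $W_{0,2m+1}$ and $W_{0,2m+2}$. When $j$ is odd, the terms of (3.3) and (3.4) with second index $j\pm1$ have level $m-1$, so they are $\simeq0$ too.

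*Step 3. Elimination.* Let $X=P_{m-1,1}$. Equation (3.3) with $j$ odd gives
$$P_{m-1-i,2i+1}\simeq X\qquad(0\le i<m).\tag{3.6}$$
With $j=2i$ it gives $P_{m-i,2i}\simeq P_{m-1-i,2i+2}+((2i+1)\beta_2+\mu)X$. Since $P_{m,0}=0$,
$$P_{m-i,2i}\simeq-(i^2\beta_2+i\mu)X\qquad(0\le i\le m).\tag{3.7}$$

Equation (3.4) with $j=2i+1$ gives $W_{m-i,2i+1}\simeq\rho W_{m-1-i,2i+3}+\tilde cX$. We solve this recursion starting from $W_{0,2m+1}\simeq0$. It does not amplify the errors, because $|\rho|\le1$. Thus
$$W_{m-i,2i+1}\simeq\tilde cX\sum_{l=0}^{m-i-1}\rho^l\qquad(0\le i\le m).\tag{3.8}$$
Finally, (3.4) with $j=2i$, together with (3.6) and (3.7), gives for $0\le i\le m$
$$W_{m+1-i,2i}-\rho W_{m-i,2i+2}\simeq\rho\big((2i+1)\beta_1+\mu\big)W_{m-i,2i+1}+\tilde cX\,(2i\beta_c-i^2\beta_2-i\mu).\tag{3.9}$$

Multiply (3.9) by $\rho^i$ and sum over $i$. The left side telescopes to $W_{m+1,0}-\rho^{m+1}W_{0,2m+2}\simeq0$. On the right, use (3.8) and the identity $\sum_{i<l}((2i+1)\beta_1+\mu)=l^2\beta_1+l\mu$. The terms containing $\mu$ cancel, and we obtain
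$$0\simeq\tilde cX\sum_{l=1}^m\rho^l\big(l^2\beta_1-l^2\beta_2+2l\beta_c\big)=\tilde c\,\Theta_mX.$$
By (3.1), $X\simeq0$. Hence the terms in (3.6)–(3.8) are $\simeq0$. Solving (3.9) from $W_{0,2m+2}$ gives $W_{m+1-i,2i}\simeq0$ as well.

These are all the terms of level $m$. Choosing $\Lambda\ge CN^C$ closes the induction. The proposition follows, since $W_{k,1}$ and $P_{k,1}$ have level at most $N$ when $k<N$. ∎

### 3.2. Interpolation inequalities

Let $\Gamma$ be the boundary patch formed by the real points of $\Pi_{r_0/2}$, and put $h=\partial_\nu\varphi|_\Gamma$.

*Proof of Theorem 1.4.* By the energy estimate, it suffices to treat $t=t_1-t_0\le t_*$. We use the notation (2.2) and set $\delta_1=\|w(t)\|_{L^2(G_1)}$.

*Step 1.* Lemmas 2.1 and 2.3(i), with Cauchy's estimate, give some $\theta_1>0$ such that
$$\sup_{\Pi_{r_0}}|\partial_n^jw(\cdot,0,t)|\le C^{j+1}j!\,e^{C/t}\delta_1^{\theta_1}.$$
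Let $N\ge2/(\kappa t)$. Proposition 3.1 then gives $|\partial_\tau^kh(\cdot,t)|\le N^{CN}\delta_1^{\theta_1}$ for $k<N$. Moreover, $|h|\le e^{C/t}$ on $\Gamma\times\mathbb D(t,\kappa t)$. Splitting the Taylor series of $h$ at order $N$ yields
$$\sup_{\Gamma\times\mathbb D(t,1/N)}|h|\le N^{CN}\delta_1^{\theta_1}+2e^{C/t}(\kappa tN)^{-N}.$$
Apply Lemma 2.3(ii) with $r=1/N$. For some $C_1\ge2/\kappa$,
$$Z:=\|\varphi(t)\|^{1/\vartheta}\le N^{C_1N}\delta_1^{\theta_1}+\Big(\frac{C_1}{tN}\Big)^N.\tag{3.10}$$

*Step 2.* Put $N_0=\lceil(C_1/t)^{1+\varepsilon/2}\rceil$ and $\varepsilon'=\varepsilon/(2+\varepsilon)$. For $N\ge N_0$, the last term of (3.10) is at most $N^{-\varepsilon'N}$.

Given $\eta\in(0,1)$, take the least $N\ge N_0$ with $N^{-\varepsilon'N}\le\eta$. Either $N=N_0$, or $N^N\le(N-1)^{3(N-1)}\le\eta^{-3/\varepsilon'}$. Since $N_0\log N_0\le Ct^{-1-\varepsilon}$, in both cases
$$Z\le e^{C/t^{1+\varepsilon}}\eta^{-3C_1/\varepsilon'}\delta_1^{\theta_1}+\eta.$$
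We also have $Z\le C$. Optimizing in $\eta$ proves (1.6). ∎

For the second component we need only an observation over a time interval. The argument follows the method of [6].

**Proposition 3.2.** *There are $C$ and $\theta\in(0,1)$ such that, for $0<t\le t_*$, the solution of (2.2) satisfies*
$$\|\varphi(t)\|\le e^{C/t}\|p\|_{L^2(G_2\times(t/2,t))}^\theta\|\psi\|^{1-\theta}.$$

*Proof.* Let $\|\psi\|=1$, and denote the observed norm by $\delta_2\le C$. Apply Lemma 2.1 to $p(x,t+\kappa t\zeta)$ on $\mathcal O\times\mathbb D(0,1)$, with the real set $(G_2\cap\mathcal O)\times(-1,0)$. On each fixed compact subset we get $|p|\le e^{C/t}\delta_2^{\theta'}$ for some $\theta'>0$.

By Cauchy's estimate, $bw=p_\tau-A_2p-dp$ satisfies a bound of the same form. So does $w$ on a fixed real ball where $|b|$ is bounded below. A second application of Lemma 2.1 extends this bound on $w$ to every compact subset, with a smaller exponent. Hence $|h|\le e^{C/t}\delta_2^{\theta''}$ on $\Gamma\times\mathbb D(t,\kappa t/2)$. Lemma 2.3(ii) with $r=\kappa t/2$ completes the proof. ∎

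## 4. Null controllability under an unknown switching law

### 4.1. A partial controllability result

We first design a control as if the second actuator were always active. By Theorem 1.4, the first actuator can imitate the effect of the second at each single instant. The final state is then almost independent of $E$.

**Proposition 4.1.** *Let $\varepsilon>0$. There is $C_3$ with the following property. Let $[t_0,t_1]\subset J$ have length $2\ell\le t_*$, and put $m=\ell^{-1-\varepsilon}$. There are strongly measurable operators $K(s)$, with $\|K(s)\|\le e^{C_3m}$, such that the control $u(s)=K(s)Y(t_0)$ gives*
$$\|Y(t_1)\|\le e^{-m}\|Y(t_0)\|\qquad\text{for every }E.$$

*Proof.* Set $K(s)=0$ for $s>t_0+\ell$.

*Step 1.* Define $Vv=\int_{t_0}^{t_0+\ell}U(t_1,s)B_2v(s)\,ds$ on $L^2(t_0,t_0+\ell;L^2(\Omega))$. By Proposition 3.2, Lemma 2.2 applies to $U(t_1,t_0)$ and $V$, with $C_0=e^{Cm}$. Take $\eta=e^{-m}/4$, and put $K_2(s)=B_2^*U(t_1,s)^*Q$. For $u_2(s)=K_2(s)Y(t_0)$ we get
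$$\|U(t_1,t_0)Y(t_0)+Vu_2\|\le\tfrac12e^{-m}\|Y(t_0)\|,\qquad\|K_2(s)\|\le e^{C_2m}.\tag{4.1}$$

*Step 2.* Let $s\in[t_0,t_0+\ell]$, so that $t_1-s\ge\ell$. By Theorem 1.4, Lemma 2.2 applies to $U(t_1,s)$ and $U(t_1,s)B_1$, with $C_0=e^{Cm}$ independent of $s$. Take $\eta=e^{-(C_2+1)m}/4$, call the resulting operator $Q(s)$, and put $L(s)=B_1^*U(t_1,s)^*Q(s)$. Then
$$\|U(t_1,s)(\mathrm{Id}+B_1L(s))\|\le\tfrac12e^{-(C_2+1)m},\qquad\|L(s)\|\le e^{Cm}.\tag{4.2}$$
The formula for $Q(s)$ shows that $L(s)$ is strongly continuous. Define $K_1(s)=-L(s)B_2K_2(s)$ and $K=(K_1,K_2)$.

*Step 3.* We have $\chi_F=1-\chi_E$ and $B_1u_1-B_2u_2=-(\mathrm{Id}+B_1L)B_2u_2$. So (2.1) becomes
$$Y(t_1)=U(t_1,t_0)Y(t_0)+Vu_2-\int_{E\cap(t_0,t_0+\ell)}U(t_1,s)(\mathrm{Id}+B_1L(s))B_2u_2(s)\,ds.$$
By (4.1) and (4.2), the integral has norm at most $\frac12e^{-m}\|Y(t_0)\|$, whatever $E$ is. Together with (4.1), this proves the proposition. ∎

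### 4.2. Null controllability

*Proof of Theorem 1.2 and of the positive part of Theorem 1.1.*

*Step 1.* We prove (P) under the hypotheses of Theorem 1.4, by an iteration of Lebeau–Robbiano type [11]. We may assume $S\le t_*$, since otherwise we can use a shorter interval and enlarge $C$.

Choose $q\in(0,1)$ with $q^{-1-\varepsilon}=1+1/(C_3+1)$, and put
$$\ell_k=\tfrac S2(1-q)q^k,\qquad T_{k+1}=T_k+2\ell_k,\qquad m_k=\ell_k^{-1-\varepsilon}.$$
Then $T_k\uparrow T_0+S$ and $\sum_{j<k}m_j=(C_3+1)(m_k-m_0)$. Use Proposition 4.1 on each interval $[T_k,T_{k+1}]$. This defines a feedback of the form (1.2). For every $E$,
$$\|Y(T_k)\|\le e^{-(C_3+1)(m_k-m_0)}\|Y(T_0)\|,\qquad
\sup_{[T_k,T_{k+1})}\|u\|\le e^{(C_3+1)m_0-m_k}\|Y(T_0)\|.$$
The control is bounded, so $Y$ is continuous and $Y(T_0+S)=0$. The state remains zero afterwards. Since $m_0=CS^{-1-\varepsilon}$ and $\|Y(T_0)\|\le C\|Y_0\|$, we obtain (1.3).

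This proves the first assertion of Theorem 1.2. In Case I, if $b\not\equiv0$ and $c\not\equiv0$, analyticity provides an interval $J$ free of zeros of $bc$. The positive part of Theorem 1.1 follows.

*Step 2.* For item 1 of Theorem 1.2, we have $\beta_c=0$. Choose a boundary patch on which $\beta_1\ne\beta_2$. If $\rho\equiv1$ there, then $(H_2)$ holds. Otherwise, after exchanging the equations if necessary, $\rho<1$ at some point of the patch. At that point $|\Theta_m|\ge\rho|\beta_1-\beta_2|$, so $(H_1)$ holds.

For item 2, we have $\beta_1=\beta_2=0$. At a point where $c\,\partial_\nu c\ne0$, condition $(H_1)$ holds if $\gamma_1<\gamma_2$, and $(H_2)$ holds if $\gamma_1=\gamma_2$.

*Step 3.* For item 3, fix $x_0\in\partial\Omega$. Consider the coefficients for which $b(x_0)c(x_0)\ne0$ and $(H_1)$ holds at $x_0$, up to exchange. This set is $C^1$-open, because the $\Theta_m$ are locally equicontinuous functions of $(\rho,\beta_1,\beta_2,\beta_c)$ for $0<\rho<1$.

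To prove density, first add small constants so that $b(x_0)c(x_0)\ne0$ and $\rho(x_0)\ne1$, say $\rho(x_0)<1$. Then add $\eta\,\nu(x_0)\cdot(x-x_0)$ to $c$. Each $\Theta_m(x_0)$ is a nonconstant affine function of $\eta$, and so is their limit as $m\to\infty$. Outside a countable set of $\eta$, none of these numbers vanishes, and $(H_1)$ holds. ∎

### 4.3. Negative null controllability

*Proof of Theorem 1.3.* Put $f=\langle y,e\rangle$ and $g=\langle z,e\rangle$. Whatever the control is,
$$g'=(d-\lambda_2)g+cf\ \ \text{a.e. on }E,\qquad f'=(a-\lambda_1)f+bg\ \ \text{a.e. on }F.$$
By symmetry we may assume $|f(0)|\le|g(0)|$. We may also assume $g(0)\ne0$, since otherwise there is nothing to prove.

*Step 1.* Start with the law $E=(0,T)$. Let $s_0=0$, and let $s_1$ be the first time at which $|f|=2|g|$. Up to that time $|g'|\le\omega|g|$, so $|g(t)|\ge e^{-\omega t}|g(0)|$.

Now change the law so that only the second actuator is active after $s_1$. By the definition of a strategy, the trajectory on $[0,s_1]$ is unchanged. Let $s_2>s_1$ be the first time at which $|g|=2|f|$. On $[s_1,s_2]$ we have $|f'|\le\omega|f|$, so $|f(t)|\ge2e^{-\omega t}|g(0)|$.

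Switch back at $s_2$ and continue in the same way. Stop if no further switching time occurs before $T$, and in that case let the last interval end at $T$. On the interval that begins at $s_k$,
$$\|Y(t)\|\ge\max\{|f(t)|,|g(t)|\}\ge2^ke^{-\omega t}|g(0)|.\tag{4.3}$$

*Step 2.* Suppose that the construction never stops, and take $E=\bigcup_k(s_{2k},s_{2k+1})$. The corresponding trajectory agrees with the constructed one on every $[0,s_k]$. It is unbounded by (4.3), which contradicts $Y\in C([0,T];\mathcal H)$. Hence there are finitely many switches, and (4.3) proves the theorem. ∎

*Proof of the necessity in Theorem 1.1.* If $\alpha_1=\alpha_2$, then $A_1=A_2$ has an orthonormal basis of eigenfunctions. By Theorem 1.3, no nonzero initial state can be driven to zero for all $E$ by any strategy.

If $c\equiv0$, take $E=(0,T)$, as in [12, Theorem 1.3]. Then $z(T)=e^{\int_0^Td}\,e^{TA_2}z_0$, which is nonzero whenever $z_0\ne0$. If $b\equiv0$, take $E=\emptyset$ and argue in the same way with $y$. ∎
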